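# Dominance Resistance Is Permanent: How Weak Pareto Boundaries Capture the Populations of NSGA-II and SPEA2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dominance-resistant solutions (DRSs) near a weak Pareto boundary ($WPB$) are a standard explanation for the poor convergence of dominance-based multi-objective evolutionary algorithms. Zheng, Deng, and Wang sorted $WPB$s into categories and estimated how hard a single DRS is to dominate. The fate of a whole population, which also loses members through crowding, has been known only from experiments. This paper analyzes it for population size $\mu$ and $m\ge3$ objectives. Offspring densities may depend arbitrarily on the past, provided they are bounded above and away from zero. Near a smooth piece of a category-$\nu$ $WPB$ beyond the nadir point, NSGA-II initially accumulates $\Theta(t^{1-1/\nu})$ DRSs in $t$ evaluations if $\nu\ge2$, but only $O(\log t)$ if $\nu=1$. For $\nu=m-1$, DRSs fill a constant fraction of the population after $\Theta(\mu^{(m-1)/(m-2)})$ evaluations, and they keep a constant fraction forever on time average. If the $WPB$ is $\ell$ times as long as the Pareto front, the fraction of the population near the front repeatedly falls to $O(1/\ell)$. SPEA2 permanently retains $\Omega(\mu/(\log\log\mu)^{m-1})$ DRSs on average, wherever such a boundary lies.

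## I. Introduction

A multi-objective evolutionary algorithm (MOEA) should return solutions that are close to the Pareto front ($PF$) and well spread along it. NSGA-II [1] and SPEA2 [2] pursue the first goal by Pareto dominance and the second by discarding crowded individuals. With a large population and enough time, one might expect nearly all individuals to end up near the $PF$.

Experiments suggest otherwise. Ikeda *et al.* [3] observed dominance-resistant solutions (DRSs), which are far from the $PF$ but rarely dominated. Later studies connected them with weak Pareto boundaries ($WPB$s) and documented their effect on NSGA-II [4], [5]. Zheng, Deng, and Wang [6] classified $WPB$s by the number $\nu$ of objectives that cannot be improved. They found that the region dominating a point at distance $\Delta$ from the boundary has volume $\Theta(\Delta^\nu)$. In their experiments, higher categories attracted more individuals.

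A small dominating volume does not determine how many DRSs a bounded population contains. A DRS can be evicted by a short-lived neighbor, and each eviction makes room for further newcomers. Existing theory does not resolve this feedback. Counts of non-dominated random points [7], [8] describe an unbounded archive with independent samples. Archiving theory shows that density-based truncation can deteriorate a population [9], [10], but does not say how much of it stays far from the $PF$. The known lower bounds for NSGA-II with many objectives [11]–[13], and for SPEA2 [14], concern failure to cover or approximate the front of a discrete benchmark. In [11] and [13], every solution is Pareto-optimal.

This paper proves that a $WPB$ keeps a substantial part of the population away from the $PF$. The contributions are as follows.

- **Category.** The order of growth of the number of DRSs in NSGA-II is determined for every category $\nu\ge2$. Category 1 attracts only logarithmically many (Theorem 1).
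- **Permanence.** With at least three objectives, a $WPB$ of the highest category forces NSGA-II to keep $\Theta(\mu)$ DRSs on time average, from any state. A nearly linear bound holds for SPEA2 (Theorem 2).
- **Size.** A large $WPB$ repeatedly draws almost the entire NSGA-II population away from the $PF$ (Theorem 3).

Section II gives the model, and Section III states the results. Section IV proves a survival estimate for a general class of truncation rules. Section V derives the theorems, and Section VI concludes. Table I lists the main symbols.

**Table I. Notation.**

| Symbol | Description |
|---|---|
| $m$, $d$ | Number of objectives, and $d=m-1$ |
| $Z$, $z^{nad}$ | Feasible objective region and nadir vector |
| $\mu$, $T_\mu$ | Population size, and $T_\mu=\mu^{(m-1)/(m-2)}$ |
| $X_t$ | Objective vector of the $t$-th evaluation |
| $F_t$ | Non-dominated individuals after $t$ evaluations |
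| $N_\eta(t)$ | Number of members of $F_t$ at distance at least $\eta$ from the $PF$ |

## II. Preliminaries

### A. Basic Concepts and Assumptions

All objectives are minimized, and $Z\subset[0,1]^m$ is compact. Inequalities between vectors are coordinatewise. Every $z\in Z$ satisfies $p\le z$ for some $p\in PF$, and $z_j^{nad}=\sup_{p\in PF}p_j$. Distances use the maximum norm, $|\cdot|$ is Lebesgue measure, and $\#$ is cardinality. We write $z=(\bar z,z_m)$ and call $\bar z\in\mathbb R^d$ the *projection* of $z$. Positive constants $c,C$ may change between occurrences and never depend on $\mu$ or on time.

Two assumptions are made throughout.

- **(A1)** If $u,w\in Z$ and $u\le z\le w$, then $z\in Z$.
- **(A2)** For a constant $B\ge1$, each sample $X_t$ has, given the entire past, a density on $Z$ with values in $[1/B,B]$.

Assumption (A1) formalizes the assumption of [6] that the region between the weak Pareto front and a feasible point is feasible. Assumption (A2) relaxes the uniform sampling assumed there. For example, suppose that uniformly drawn solutions have an objective density bounded above and away from zero on $Z$. Then (A2) holds for uniform initialization, any mating selection, and any crossover followed by a truncated Gaussian mutation of fixed variance. It excludes step sizes tending to zero and operators that leave some variables unchanged.

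We use the standard Chernoff bounds for a sum $S$ of $n$ adapted indicators. If their conditional means are at most $p$, then $\Pr(S\ge x)\le2^{-x}$ for $x\ge6np$. If they are at least $p$, then $\Pr(S\le np/2)\le e^{-np/8}$. When the lower bound $p$ is valid only until a stopping time, the later indicators are set to one.

### B. Weak Pareto Boundary

**Definition 1.** Let $I\subset\{1,\dots,m\}$ have size $\nu\in\{1,\dots,m-1\}$. A cube $W=r+[-\omega,\omega]^m$ is a *patch of category $\nu$* if, inside $r+[-3\omega,3\omega]^m$, the region $Z$ coincides with $\{z:\psi(z_I)\ge0\}$. Here $\psi$ is a $C^1$ function with $\psi(r_I)=0$ whose partial derivatives lie in $[1/L,L]$ for some $L$. The patch is *exterior* if $r_j-3\omega>z_j^{nad}$ for some $j\notin I$.

On the surface $\psi=0$, the objectives outside $I$ can be improved at no cost, whereas by (A1) those in $I$ cannot. The surface is therefore a smooth piece of a category-$\nu$ $WPB$ in the sense of [6]. Every point of $W$ is at distance at least $\omega$ from the $PF$. We number the objectives so that $m\notin I$, and so that $j=m$ for an exterior patch.

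### C. Algorithms

Both algorithms keep $\mu\ge4m$ individuals and create a fixed number of offspring, between $1$ and $\mu$, per generation. For SPEA2, "population" means its archive. Let $F_t$ be the non-dominated set of the current parents and offspring after evaluation $t$ and after any selection that follows it. Then $F_0=\emptyset$, $\#F_t\le2\mu$, and
$$F_t\subset F_t^+:=\text{the non-dominated set of }F_{t-1}\cup\{X_t\}.\tag{1}$$
Equality holds unless a selection takes place with $\#F_t^+>\mu$. In that case, $F_t^+$ is truncated to $\mu$ points, which form the new population. We call $X_t$ *accepted* if $X_t\in F_t^+$, and we call the points of $F_t^+\setminus F_t$ *discarded*. Almost surely, no two samples share a coordinate.

NSGA-II discards the points of smallest crowding distance. For each objective, this distance adds the gap between a point's two neighbors, divided by the range of that objective in the ranked set. Extreme points have infinite crowding distance. The distances may be computed once [1] or updated after each removal [15]. SPEA2 repeatedly discards a point with the smallest Euclidean distance to its nearest neighbor.

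**Lemma 1.** *If NSGA-II discards $x$, then another point $x'\in F_t^+$ has $|x_m'-x_m|\le4m/\mu$. If SPEA2 discards $x$, then another point of $F_t^+$ lies within distance $\rho=C\mu^{-1/d}$ of $x$.*

*Proof.* At most $2m$ crowding distances are infinite, and the finite ones sum to at most $2m$. When $x$ is discarded, $\mu$ other points have crowding distance at least as large. Hence that of $x$ is at most $2m/(\mu-2m)\le4m/\mu$. All ranges are at most one, which proves the first claim.

Incomparable points $u,w$ satisfy $\|u-w\|\le2\max_i|(u_i-u_m)-(w_i-w_m)|$. The pigeonhole principle in $[-1,1]^d$ proves the second claim. ∎

## III. Accumulation of Dominance-Resistant Solutions

### A. Impact of the Category

**Theorem 1.** *Let $W$ be a patch of category $\nu$, and let $\gamma(t)=\#(F_t\cap W)$.*

*(a) For both algorithms, all $\mu$, and all $t\ge2$,*
$$\mathbb E\gamma(t)\le\begin{cases}C\log t,&\nu=1,\\ Ct^{1-1/\nu},&\nu\ge2.\end{cases}$$
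*For each $\eta>0$, the same bound with $\nu=m-1$ holds for $\mathbb EN_\eta(t)$, whether or not $Z$ has a patch.*

*(b) If $W$ is exterior and $\nu\ge2$, then NSGA-II satisfies $\mathbb E\gamma(t)\ge ct^{1-1/\nu}$ for $C\le t\le cT_\mu$.*

With two objectives, the expected number of non-dominated DRSs is thus $o(\mu)$ throughout any run of length $e^{o(\mu)}$. With three or more, it is $o(\mu)$ as long as $t=o(T_\mu)$. The main result describes what happens afterward.

### B. Permanence

**Theorem 2.** *Let $m\ge3$, and suppose that $Z$ has a patch of category $m-1$. There are $c,\eta>0$ such that, for all large $\mu$, every time $t_0$, and every history up to $t_0$,*
$$\frac1{\lceil T_\mu\rceil}\sum_{t=t_0+1}^{t_0+\lceil T_\mu\rceil}\mathbb E[N_\eta(t)\mid\text{history}]\ \ge\ \begin{cases}c\mu&\text{for NSGA-II, if the patch is exterior},\\[2pt] c\mu/(\log\log\mu)^{m-1}&\text{for SPEA2}.\end{cases}$$
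*Almost surely, the same lower bounds hold for $\liminf_{n\to\infty}\frac1n\sum_{t\le n}N_\eta(t)$. Both statements remain true if only the ends of generations are averaged.*

In particular, the long-run mean distance from the NSGA-II population to the $PF$ is bounded below by a constant independent of $\mu$.

### C. Impact of the Size

Fix a compact set $P\subset[0,1]^m$, and put $Z_\ell=(P+\mathbb R_+^m)\cap[0,\ell]^m$. Increasing $\ell$ lengthens the $WPB$ and leaves the $PF$ unchanged. Assume that the rescaled samples $X_t/\ell$ satisfy (A2) with $B$ independent of $\ell$.

**Theorem 3.** *Let $m\ge3$, and suppose that $P+\mathbb R_+^m$ has an exterior patch of category $m-1$. For every $\varepsilon>0$, there is $K=K(P,B,\varepsilon)$ with the following property. For each $\ell\ge K$ and all large $\mu$, there is $T=O_\ell(T_\mu)$ such that, for every $t\ge T$, with probability at least $1-\varepsilon$, NSGA-II selects a population during $(t,t+T]$ with*
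$$\#\{\text{individuals in }[0,R]^m\}\le KR\mu/\ell\qquad\text{for all }R\ge1.$$

Taking $R=2$ shows that only an $O(1/\ell)$ fraction of this population is within distance one of the $PF$. Taking $R=\ell/(2K)$ shows, for large $\ell$, that its mean distance to the $PF$ is of order $\ell$. This is the same order as for a uniformly random population.

### D. Case Study

The case studies of [6] correspond to the regions
$$Z_\ell=\Big\{z\in[0,\ell]^m:\ \sum_{i=1}^m\max\{0,1-z_i\}^p\le1\Big\},\qquad p>0,\ \ell>1.$$
They satisfy (A1) and have exterior patches of every category: take $z_j\in(1,\ell)$ for $j\notin I$ and $\psi=1-\sum_{i\in I}(1-z_i)^p$. After rescaling, all three theorems therefore apply to these linear, convex, and concave fronts.

For $m=3$, a patch of category 2 collects $\Theta(\sqrt t)$ individuals of NSGA-II, while a patch of category 1 collects $O(\log t)$. DRSs take a constant share of the population after $\Theta(\mu^2)$ evaluations. With $\mu$ offspring per generation, this is $\Theta(\mu)$ generations.

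## IV. Survival of Dominance-Resistant Solutions: General Analysis

The analysis divides the range of the last objective into layers. DRSs in a lower layer dominate most samples that could otherwise enter a higher layer and cause an eviction there. The protection improves from each layer to the next. After $O(\log\log T)$ layers, most DRSs survive for an entire window of length $T$.

### A. Setup

Fix $0\le\alpha_0<\alpha<\beta\le1$. For $q\in\mathbb R^d$, define
$$Y(q)=\{y\le q:(y,\alpha)\in Z\},\qquad v(q)=|Y(q)|.$$

**Definition 2.** The vector $q$ defines a *column* if every $z\in Z$ with $z\le(q,\beta)$ satisfies $p\le z$ for some $p\in Z$ with $p_m\le\alpha_0$. The *cross-section* of the column is $Y=Y(q)$, and its *resistance profile* is
$$\varphi(s)=|\{y\in Y:v(y)\le s\}|.$$
A set $D\subset Y$ is a *down-set* if $Y(y)\subset D$ for every $y\in D$.

If $\alpha_0\ge z_m^{nad}$, then $q=\mathbf 1$ defines a column, called the *exterior column*.

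**Lemma 2.** *Let $q$ define a column.*

*(a) If $z\in Z$, $z\le(q,\beta)$, and $z_m\ge\alpha$, then $Y(\bar z)\times[\alpha_0,z_m]\subset Z$. Moreover, every $z'\in Z$ with $z'\le z$, including $z$ itself, has its projection in $Y(\bar z)$.*

*(b) If $Y$ lies in a cube of side $w$, then $\varphi(s)\le dw^{d-1}s^{1/d}$.*

*Proof.* (a) Given such a $z'$, choose $p\in Z$ with $p\le z'$ and $p_m\le\alpha_0$. For $u\in[\alpha_0,z_m]$, we have $p\le(\bar z',u)\le z$, so $(\bar z',u)\in Z$. The choice $u=\alpha$ gives the second claim. The choice $z'=(y,\alpha)$ with $y\in Y(\bar z)$ gives the first.

(b) Let $y^\circ$ be the lowest point of $Y$ on a line parallel to $\mathbf 1$. If $y=y^\circ+u\mathbf 1\in Y$, then $v(y)\ge u^d$ by (A1). Integrate over these lines, which enter the cube through $d$ faces of area $w^{d-1}$. ∎

For a patch, we always take $(\alpha_0,\alpha,\beta)=(r_m-2\omega,r_m-\omega,r_m+\omega)$. Let $\psi(p)=0$ and $\|p-r_I\|\le\omega/2$. Put $q_I=p+\delta\mathbf 1$, and $q_j=r_j$ for the other $j<m$. We call $Y(q)$ the *cap* with base $p$ and size $\delta$. The use of disjoint caps is borrowed from the theory of random polytopes [16].

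**Lemma 3.** *For small $\delta$, a cap $D$ satisfies $D\times[\alpha,\beta]\subset Z$ and $\|y_I-p\|\le C\delta$ for all $y\in D$. Furthermore:*

*(a) For small $s$, there are at least $cs^{-(1-1/\nu)}$ disjoint caps. Each has volume at most $s$, of which at least $cs$ lies in the projection of $W$.*

*(b) If $\nu=d$, every small cap is the cross-section of a column. If its base is within $\omega/4$ of $r_I$ and $s\le c\delta^d$, it contains at least $c\delta^{d-1}s^{-(1-1/d)}$ disjoint caps with volumes in $[cs,s]$.*

*Proof.* Since $(q,\beta)\in Z$, the first inclusion follows from (A1). Let $z\in Z$ with $z\le(q,\beta)$. Lowering one coordinate $i\in I$ of $(q,\beta)$ toward $z_i$ stays in $Z$. Since $\psi(q_I)\le mL\delta$ and $\partial_i\psi\ge1/L$, this forces $z_i\ge q_i-mL^2\delta$. Lowering all coordinates in $I$ then shows that $\psi(z_I)\ge0$. If $\nu=d$, it follows that $(\bar z,\min\{z_m,\alpha_0\})\in Z$, so $q$ defines a column.

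A cap therefore has volume at most $C\delta^\nu$. It contains the box given by $p\le y_I\le q_I$ and $r_j-\omega\le y_j\le r_j$, whose volume is $c\delta^\nu$. Caps with bases a sufficiently large multiple of $\delta$ apart are disjoint. Both counts follow by packing bases on the $(\nu-1)$-dimensional surface $\psi=0$, using caps of size $cs^{1/\nu}$. For (b), take these bases within $\delta/2$ of $p$. ∎

### B. Analysis

The next proposition applies to any adapted process satisfying (1) and (A2), started from any finite non-dominated set $F_0\subset Z$. No bound on $\#F_t$ is required.

**Proposition 1.** *Let $d\ge2$ and $\varepsilon\in(0,1)$. There are $\theta,c,T_0>0$, depending only on $\varepsilon,B,\alpha_0,\alpha,\beta$, for which the following holds.*

*Let $T\ge T_0$ and $J\in[5\log\log T,6\log\log T]$ be integers, and let $0<h\le(\log T)^{-3}$. Let $q^0\le\dots\le q^{J+1}$, where $q^{J+1}$ defines a column with cross-section $Y$ and profile $\varphi$. Put $Y_k=Y(q^k)$. Assume:*

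- **(H1)** *For $k\le J$, a point $x$ with $\bar x\in Y_k$ is discarded only if another $x'\in F_t^+$ has $\bar x'\le q^{k+1}$ and $|x_m'-x_m|\le h$.*
- **(H2)** *$hT\varphi(u/T)\le\theta u^{3/5}$ for all $u\ge1$.*
- **(H3)** *At most $\theta/h$ points of $F_0$ lie in $Y\times[\alpha,\beta]$.*

*Take finitely many disjoint down-sets $D\subset Y_0$. Suppose that each has $|D|\le\theta/T$, satisfies $D\times[\alpha,\beta]\subset Z$, and contains no projection of a point of $F_0$. Let $G$ be a measurable subset of their union with $T|G|\ge T_0$. Then, with probability at least $1-\varepsilon$,*
$$\#\big(F_t\cap(G\times[\alpha,\beta])\big)\ge cT|G|\qquad\text{for all }t\in[T/2,T].$$

*Proof.* Constants in this proof depend only on $B,\alpha_0,\alpha,\beta$. We choose $\theta$ small and then $T_0$ large. Define
$$\Phi(s)=\int_Y\min\{1,(s/v(y))^{3/4}\}\,dy=\int_0^1\varphi(sx^{-4/3})\,dx.$$
By (H2),
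$$hT\,\Phi(u/T)\le5\theta u^{3/5}\qquad(u\ge1).\tag{2}$$

*1) Slots and layers.* Cut $S=\lfloor(\beta-\alpha)/(3h)\rfloor$ *slots* of length $3h$ from $[\alpha,\beta]$. A slot is *occupied* at time $t$ if it contains $x_m$ for some $x\in F_t$ with $\bar x\in Y$. By (H3), at least half of the slots are initially empty.

From these, form layers $k=0,\dots,J$, ordered from top to bottom. Layer $k$ has $S_k=\lfloor S/(4(k+1)^2)\rfloor$ slots and total length $w_k=3hS_k\ge c(k+1)^{-2}$. Let $\beta_k$ be its upper end, and put $\beta_{J+1}=\alpha$. Let $\tau$ be the minimum of $T$ and the first time at which some layer is more than half occupied.

A sample $X_t$ with $t\le\tau$ is *placed in layer $k$* if its last coordinate lies in the middle third of a slot of that layer which is empty at time $t-1$. These middle thirds have total length at least $w_k/6$. Define
$$\Omega_k(t)=\{y\in Y_k:(y,\beta_k)\in Z\text{ and no }x\in F_t\text{ has }x\le(y,\beta_k)\},\qquad a_k=h\,\mathbb E\sum_{t<\tau}|\Omega_k(t)|.$$

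Suppose that $x$ is placed in layer $k$ and $\bar x\in Y_k$. A *collision* with $x$ is a later accepted sample, at a time at most $\tau$, with projection in $Y_{k+1}$ and last coordinate in the slot of $x$. That slot was empty when $x$ arrived. By (H1) and Lemma 2(a), $x$ cannot be discarded by time $\tau$ without a collision.

A colliding sample $X_{t+1}$ has its projection in $\Omega_{k+1}(t)$, since it is accepted and lies above level $\beta_{k+1}$. Its conditional probability is thus at most $3hB|\Omega_{k+1}(t)|$. Consequently, if an adapted rule watches at most $n$ such points $x$ at any time, then
$$\mathbb E[\text{number of collisions with watched points}]\le3Bn\,a_{k+1}.\tag{3}$$

*2) The layers stay half empty.* We show that
$$\Pr(\tau<T)\le\varepsilon/3.\tag{4}$$
Generate the samples by rejection from independent uniform candidates $(V_i,\xi_i)\in[0,1]^m\times[0,1]$. If $p_t$ is the conditional density of $X_t$, let $X_t$ be the next $V_i$ with $B\xi_i\le p_t(V_i)$. Each sample uses a geometric number of candidates with mean $B$. Hence the first $T$ samples use at most $T'=\lceil2BT\rceil$ candidates with probability $1-o(1)$.

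Call a candidate *forced* if $V_i\in Y\times[\alpha_0,\alpha]$ and $\xi_i\le B^{-2}$. A forced candidate always becomes a sample. It removes every earlier point in the layers whose projection is at least its own.

Partition the candidate indices into dyadic blocks of each length $n=1,2,4,\ldots\le T'$. For a block, consider those $y\in Y$ for which the next block of the same length has no forced candidate with projection at most $y$. Let $U$ be the volume of this set. Three given points all belong to it with probability at most $\exp(-cn\max_i v(y_i))$. Bounding the maximum below by the mean and using (2) gives
$$(\mathbb EU^3)^{1/3}\le\int_Ye^{-cnv(y)/3}\,dy\le\Phi\Big(\frac3{cn}\Big)\le\frac{C\theta}{hT}\Big(\frac Tn\Big)^{3/5}.$$
Let $U_n^*$ be the maximum of $U$ over the at most $T'/n$ blocks of length $n$ in $[1,T']$. Then $\mathbb EU_n^*\le(T'/n)^{1/3}(\mathbb EU^3)^{1/3}$. For $Q=\sum_nnU_n^*$, this yields
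$$\mathbb EQ\le\frac{C\theta}h\sum_n(n/T)^{1/15}\le\frac{C\theta}h.$$

Given the next block, the number of a block's candidates with projection in the above set and last coordinate in layer $k$ is binomial with mean $nw_kU$. With probability $1-o(1)$, it is at most $6nw_kU+3\log_2T'$ for all blocks and layers simultaneously.

Suppose that $i$ candidates have been read. The indices below $i$ are covered by the maximal dyadic blocks whose next block has been read. Such a block of length $n$ ends in $(i-3n,i-n]$, so there are at most two of each length. Thus, at every time up to $T$, the number of occupied slots in layer $k$ is at most
$$12w_kQ+C\log^2T=36hQS_k+C\log^2T.$$
By Markov's inequality, $36hQ\le1/4$ except with probability $C\theta$. Also, $S_k\ge c(\log T)^3/J^2$. This proves (4).

*3) A recursion between layers.* We claim that
$$a_k\le5\theta\big[e^{Ck^6}(1+a_{k+1})\big]^{4/5}\qquad(1\le k\le J).\tag{5}$$
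Fix $y\in Y_k$ with $(y,\beta_k)\in Z$ and $v=v(y)\ge1/T$. Call a time $t<\tau$ *exposed* if $y\in\Omega_k(t)$. We bound the expected number of exposed times.

*Nearly disjoint down-sets.* We use a form of Rosenblatt's transformation [17] on $Y(y)$ with its uniform distribution. Let $\zeta_1(y')$ be the distribution function of the first coordinate, evaluated at $y_1'$. The line through $y'$ parallel to the second axis meets $Y(y)$ in a segment $[f,y_2]$. Put $\zeta_2(y')=(y_2'-f)/(y_2-f)$, or zero if the segment is a point.

By (A1), $f$ is non-increasing in the other coordinates. Hence $\zeta_1$ and $\zeta_2$ are non-decreasing in every coordinate. They are independent and uniform, because $\zeta_2$ is uniform on each segment. This construction uses $d\ge2$.

For $i\ge4$, let $M=\lfloor\sqrt i\rfloor$ and
$$E_l=\{\zeta_1\le2^{-lM},\ \zeta_2\le2^{lM-i}\},\qquad l=1,\dots,M.$$
These are down-sets of volume $s_i=2^{-i}v$. Consecutive sets overlap in volume $2^{-M}s_i$, and a point lying in two sets lies in all sets between them. The total overlap is therefore at most $M2^{-M}s_i$. At least half of each set is *private*, meaning that it lies in no other set. A sample *hits* a set if its projection belongs to it.

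*Guards.* Let $\sigma$ be an exposed stopping time, and put $n_i=\lceil1/(100Bs_i)\rceil$. For $2^i\ge100B$, we have $Bs_in_{i+1}\le1/25$.

The *guards of stage $i$* are the first $g_i=\lfloor Mw_k/(4800B^2)\rfloor$ samples in $(\sigma,\sigma+n_i]$ that are placed in layer $k$ and hit the private part of a set not yet hit since $\sigma$. Stage $i$ *fails* if $\sigma+n_i\le\tau$ and none of its guards is the only sample to hit its set during $(\sigma,\sigma+n_{i+1}]$.

Failure requires one of four events in that period.

1. A sample hits two sets. This has probability at most $M2^{-M}$.
2. At least $M/2$ samples hit the sets. This has probability at most $2^{-M/2}$.
3. Neither event above occurs and $\sigma+n_i\le\tau$, but fewer than $g_i$ guards appear. While half of the sets are unhit, Lemma 2(a) and (A2) show that each sample up to time $\tau$ qualifies with conditional probability at least $Ms_iw_k/(24B)$. This event therefore has probability at most $e^{-g_i/4}$.
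4. At least $g_i$ samples hit a set containing an earlier guard of this stage. Each sample does so with conditional probability at most $Bg_is_i$, so this has probability at most $2^{-g_i}$.

Stage $i$ thus fails with conditional probability at most $Ce^{-cw_k\sqrt i}$. For $i_0=\lceil Cw_k^{-3}\rceil$ with $C$ large, these bounds sum to at most $1/2$ over $i\ge i_0$.

*Cycles.* Start a cycle at the first exposed time. After a cycle starts at $\sigma$, start the next one at the first exposed time $\sigma'\ge\sigma+n_{i_0}$. Each cycle contains at most $n_{i_0}\le2^{i_0}/v$ exposed times.

Suppose that $\sigma'$ exists, and choose $i\ge i_0$ with $n_i\le\sigma'-\sigma<n_{i+1}$. If stage $i$ does not fail, it has a guard $x\le(y,\beta_k)$ that is alone in its set. No member of $F_\sigma$ dominates $x$, since $\sigma$ is exposed. By Lemma 2(a), any sample dominating $x$ would hit its set. Hence $x$ is accepted and is not dominated by time $\sigma'$. Since $\sigma'$ is exposed, $x$ has been discarded, so it suffered a collision during the cycle.

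Only stages with $n_i\le T$ matter. Together they have at most $\log_2^2(100BTv)\le C(Tv)^{1/4}$ guards, which we watch during the cycle. Every cycle except the last has a failed stage or a collision with a watched guard. By (3), the number $\mathcal N$ of cycles satisfies
$$\mathbb E\mathcal N\le1+\tfrac12\mathbb E\mathcal N+C(Tv)^{1/4}a_{k+1}.$$
Put $\Lambda=e^{Ck^6}(1+a_{k+1})$. Since $i_0\le Ck^6$, the expected number of exposed times is at most
$$T\min\{1,\Lambda(Tv)^{-3/4}\}.$$
This bound is trivial when $v<1/T$. Integrating over $y$ gives $a_k\le hT\Phi(\Lambda^{4/3}/T)$, and (2) yields (5).

*4) Solving the recursion.* For $\theta\le1/5$, inequality (5) gives
$$\log(1+a_k)\le Ck^6+\tfrac45\log(1+a_{k+1}).$$
We have $a_{J+1}\le T$, and $(4/5)^{J-1}\log(1+T)\le1$ for large $T$. The series $\sum_kk^6(4/5)^k$ converges, so $a_2\le C$. One more application of (5) gives
$$a_1\le C\theta.\tag{6}$$

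*5) Filling the top layer.* Let $n=\lfloor w_0T|G|/(100B)\rfloor$. Watch the first $n$ samples, at times at most $T/2$, that are placed in layer $0$ and hit $G$ inside a previously unhit set $D$.

Each $D$ is hit by time $T$ with probability at most $B\theta$. Except with probability $2B\theta$, at least half of the volume of $G$ therefore remains in unhit sets. While this is so, each sample up to time $\tau$ qualifies with conditional probability at least $|G|w_0/(12B)$. By (4), we have $\tau=T$ and all $n$ watched samples appear, except with probability $\varepsilon/3+2B\theta+e^{-n/2}$.

By Lemma 2(a), each watched sample is accepted. Up to time $\tau$, it can leave only after a second hit to its set $D$ or after a collision. By (3) and (6), the expected number lost is at most $n(B\theta+3Ba_1)\le C\theta n$. Thus at least $n/2$ survive, except with probability $C\theta$. Taking $\theta$ small and $T_0$ large completes the proof. ∎

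## V. Application to NSGA-II and SPEA2

### A. Proof of Theorem 1

(a) Let $\mathcal H(z)=|\{z'\in Z:z'\le z\}|$. A sample belongs to $F_t$ only if no later sample up to time $t$ dominates it. For measurable $E\subset Z$, (A2) therefore gives
$$\mathbb E\#(F_t\cap E)\le B\sum_{k=0}^{t-1}\int_E\big(1-\mathcal H(z)/B\big)^k\,dz.\tag{7}$$
In a patch, a box below $z$ shows that $\mathcal H(z)\ge c\psi(z_I)^\nu$, in agreement with [6]. The part of $W\cap Z$ where $\psi\le u$ has volume at most $Cu$. Hence the $k$-th term of (7) is at most $C(1+k)^{-1/\nu}$, and summation proves the bound for $\gamma$.

For $N_\eta$, let $\Delta(z)=\max\{u:z-u\mathbf 1\in Z\}$, and choose $p\in PF$ with $p\le z-\Delta(z)\mathbf 1$. If $z$ is at distance at least $\eta$ from the $PF$, the box $[p,z]\subset Z$ has one side at least $\eta$ and all sides at least $\Delta(z)$. Thus $\mathcal H(z)\ge\eta\Delta(z)^{m-1}$. Since $|\{\Delta\le u\}|\le mu$, the same calculation applies.

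(b) Apply Proposition 1 to the exterior column, with every $q^k=\mathbf 1$ and
$$\varepsilon=\tfrac12,\qquad T=t,\qquad h=\theta/(dT^{1-1/d}).$$
Condition (H2) follows from Lemma 2(b), and (H3) holds because $F_0=\emptyset$. By Lemma 1, (H1) holds when $h\ge4m/\mu$. This is equivalent to $T\le c_0T_\mu$, where $c_0=(\theta/(4md))^{d/(d-1)}$.

Use Lemma 3(a) with $s=\theta/T$, and let $G$ be the part of the caps lying in the projection of $W$. Then $G\times[\alpha,\beta]\subset W$ and $T|G|\ge cT^{1-1/\nu}$, as required. ∎

### B. Proof of Theorem 2

Take $\eta=\omega$ and $\varepsilon=1/2$. Proposition 1 can be applied at any stopping time, because it allows an arbitrary initial set.

*1) NSGA-II.* Use the exterior column with $h=4m/\mu$ and $T=\lfloor c_0T_\mu\rfloor$. Conditions (H1) and (H2) hold as above. Call a time *low* if $N_\eta\le\theta\mu/(4m)$. Condition (H3) holds at every low time.

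Choose $s=c_1/T_\mu$, with $c_1$ so small that $s\le\theta/T$ and Lemma 3(a) supplies at least $3\mu$ caps. At most $2\mu$ of them contain the projection of a current point. The union $G$ of the others satisfies $T|G|\ge c\mu$. Hence, given the history at a low stopping time $\sigma$,
$$\mathbb EN_\eta(t)\ge c\mu\qquad\text{for }t\in[\sigma+T/2,\sigma+T].\tag{8}$$

*2) SPEA2.* Put $h=\rho$, $J=\lceil5\log\log(\mu^2)\rceil$, and $T=\lfloor c_2T_\mu/J^d\rfloor$, with $c_2$ small. By Lemma 3, there are $M=\Theta((J\rho)^{-(d-1)})$ disjoint caps of size $(2J+1)\rho$, with bases within $\omega/4$ of $r_I$. Each defines a column with $Y\times[\alpha,\beta]\subset W$. For a base $p$, take
$$q^k=p+(J+k)\rho\mathbf 1,\qquad k=0,\dots,J+1.$$
Lemma 1 gives (H1). Lemma 2(b) gives (H2), since
$$hT\varphi(u/T)\le C\rho^dJ^{d-1}T^{1-1/d}u^{1/d}\le Cc_2^{1-1/d}u^{1/d}.$$

Now call a time *low* if $N_\eta\le\theta M/(4\rho)$. This threshold is of order $\mu/J^{d-1}$. At a low time, at least half of the columns both satisfy (H3) and contain the projections of at most $8\mu/M$ current points.

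Take $s=c_1/T_\mu$ with $c_1$ small. By Lemma 3(b), the set $Y_0$ of each column contains at least $9\mu/M$ disjoint caps with volumes in $[cs,s]$, and $s\le\theta/T$. In each of the columns just selected, the caps free of current projections give $T|G|\ge c\mu/(MJ^d)$, which tends to infinity. Apply Proposition 1 in each column and add the expectations. This proves (8) with $c\mu/J^d$ in place of $c\mu$.

*3) Time averages.* Write $A=\mu$ for NSGA-II and $A=\mu/J^d$ for SPEA2. Either $(t_0,t_0+T]$ has no low time, so that $N_\eta\ge cA$ throughout, or (8) applies at its first low time. In both cases,
$$\mathbb E\Big[\sum_{t=t_0+1}^{t_0+2T}N_\eta(t)\Bigm|\text{history}\Big]\ge cAT.$$
Since $2T\le T_\mu$, disjoint windows of length $2T$ cover at least half of the window in the theorem. This proves the bound in expectation. The almost-sure statement follows from the strong law for bounded martingale differences, applied to consecutive windows.

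All the lower bounds hold on intervals of length at least $T/2$, and $T/\mu\to\infty$. The argument therefore also applies to the ends of generations alone. ∎

### C. Proof of Theorem 3

Rescale by $b=1/\ell\le1/4$, which does not affect NSGA-II. Then $PF\subset[0,b]^m$. Use the exterior column with $(\alpha_0,\alpha,\beta)=(1/4,1/2,1)$, and take the constants of Proposition 1 for failure probability $\varepsilon/2$. They do not depend on $\ell$.

*1) A well-separated point must be discarded.* The part of $Y$ in $[0,2b]^d$ is covered by Lemma 2(b). A point $y=y^\circ+u\mathbf 1$ outside this cube has $v(y)\ge bu^{d-1}$, since a projected Pareto point in $[0,b]^d$ lies below $y^\circ$. Therefore
$$\varphi(s)\le d(2b)^{d-1}s^{1/d}+\min\{1,d(s/b)^{1/(d-1)}\}.$$
For a large constant $K_1$, put
$$T=\big\lceil(K_1\mu/b^{d-1})^{d/(d-1)}\big\rceil,\qquad h=\frac{\theta}{d2^{d+1}K_1\mu}.$$
The first term contributes at most $\theta u^{1/d}/2$ to the left side of (H2). The second contributes at most $C_bhT^{1-\kappa}u^\kappa$, where $\kappa=\min\{3/5,1/(d-1)\}>1/d$. Its coefficient tends to zero as $\mu\to\infty$, so (H2) holds for large $\mu$. Condition (H3) always holds, since $\theta/h\ge2\mu$.

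Before rescaling, the caps of Lemma 3 do not depend on $\ell$ once $\ell$ is large. Rescaling multiplies their volumes by $b^d$. For $s=\theta/T$, there are thus at least $cb^{d-1}s^{-(1-1/d)}\ge cK_1\mu$ disjoint caps with volumes in $[cs,s]$. Remove the at most $2\mu$ caps containing a projection of a point of $F_t$. For large $K_1$, the remaining union has $T|G|\ge cK_1\mu$. Fix $K_1$, independently of $\ell$, so that the conclusion of Proposition 1 gives more than $2\mu$ points.

Starting at time $t$, consider the process that follows NSGA-II until a selection would violate (H1). From that selection on, it discards nothing and continues to receive the same samples. Proposition 1 applies to this process. NSGA-II never holds more than $2\mu$ points, so a violation occurs in $(t,t+T]$ with probability at least $1-\varepsilon/2$.

The point discarded in a violation has crowding distance at least $h$. At that moment, so do all $\mu$ survivors.

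*2) All objective ranges are large.* The best sample so far in any objective $i$ is never dominated or discarded. The part of $Z$ within $u$ of the minimum of objective $i$ has volume at least $cu$, for every attainable $u$.

Fix $j\ne i$ and $\sigma\le2t$. By (A2), the probability that $X_\sigma$ has $j$-th coordinate at most $2\delta$ and is best in objective $i$ among the first $\max\{\sigma,t\}$ samples is at most
$$2\delta B\int_0^\infty e^{-c(t-1)u/B}\,du\le C\delta/t.$$
Sum over $\sigma,i,j$, and choose $\delta$ small, independently of $\ell$. With probability at least $1-\varepsilon/4$, throughout $[t,2t]$ the best sample in each objective has all its other coordinates above $2\delta$.

With probability $1-o(1)$, the best value of every objective is at most $2b$ by time $t$. For $\ell\ge2/\delta$ and large $\mu$, all ranges are therefore at least $\delta$ throughout $(t,t+T]$, except with probability $\varepsilon/2$.

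*3) Counting survivors.* Consider the ranked points in $[0,bR]^m$ at the violation. In each objective, omit the first and last of them. The gaps of the others sum to at most $2bR$. Thus, apart from at most $2m$ points, their crowding distances sum to at most $2mbR/\delta$.

Each survivor has crowding distance at least $h$. The number of survivors in this box is consequently at most
$$2m+\frac{2mbR}{\delta h}\le\frac{KR\mu}{\ell}$$
for large $\mu$, with $K$ independent of $\ell$. ∎

### D. Comparison with Cone Dominance

Inequality (7) also quantifies a known remedy [3], [5]. Replace each objective $z_i$ by $z_i+\delta\sum_{k\ne i}z_k$ in dominance comparisons, where $0<\delta<1$.

**Proposition 2.** *Let $m\ge3$ and $Z=(P+\mathbb R_+^m)\cap[0,1]^m$, with $P\subset[0,1/2]^m$ compact. With this dominance relation, both algorithms satisfy $\mathbb EN_\eta(t)\le C\delta^{-(m-2)}$ for all $t$ and $\mu$.*

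*Proof.* Let $z$ be at distance at least $\eta$ from the $PF$. Choose $p\in PF$ and $j$ with $p\le z$ and $z_j-p_j\ge\eta$. Every $u$ with $0\le u_j-p_j\le\eta/4$ and $0\le u_i-p_i\le\delta\eta/(4m)$ for $i\ne j$ is feasible and cone-dominates $z$.

Together with the bound in Section V-A, this gives a dominating volume of at least $c(\delta+\Delta(z))^{m-1}$. Inequality (7) holds with this volume in place of $\mathcal H$. Summing its geometric series gives
$$\mathbb EN_\eta(t)\le C\int_0^1(\delta+u)^{-(m-1)}\,du\le C\delta^{-(m-2)}.\qquad∎$$

A fixed $\delta$ can remove genuine boundary solutions of the $PF$ [18]. Proposition 2 shows that the expected number of non-dominated DRSs is $o(\mu)$ at all times even if $\delta\to0$, provided that $\delta\mu^{1/(m-2)}\to\infty$.

## VI. Conclusion

This paper derives the effect of a $WPB$ on an entire evolving population. Under (A1) and (A2), the category sets the rate at which DRSs accumulate. With at least three objectives, an exterior boundary of the highest category prevents the NSGA-II population from concentrating on the $PF$, however large the population is and however long it runs. A long boundary repeatedly captures almost all of it. SPEA2 suffers nearly the same permanent loss, including when the boundary lies in a gap of the $PF$.

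The results are asymptotic in $\mu$, and the constants have not been optimized. Three questions remain open: whether the $\log\log\mu$ factor for SPEA2 can be removed, whether the $O(1/\ell)$ fraction in Theorem 3 also holds on time average, and what happens under coordinatewise mutation or self-adaptive step sizes, which fall outside (A2).
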